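\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\ph}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ls}{\operatorname{Ls}}
\newcommand{\cco}{\overline{\operatorname{co}}^{\,w^*}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

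\title{Limiting Euler Inclusions and Subgradients of Value Functions in Nonconvex Stochastic Dynamic Programming on Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex infinite horizon stochastic dynamic programming in $L^p$, $1\le p\le\infty$, with states in separable Banach spaces and with Lipschitzian costs and value functions. No Clarke regularity or viability is assumed. Under a condition on the filtration, every optimal program admits one price process that solves the Euler inclusion for the limiting subdifferential, without convexification, and that consists of generalized gradients of the value functions at all dates. Under a compactness assumption, every pointwise limiting subgradient of the value function propagates along some optimal program, which yields an envelope formula and a criterion for smoothness. The condition on the filtration is necessary and sufficient for the limiting Euler inclusion to be solvable in all models. It always holds after payoff-irrelevant randomness is added. These results correct and extend the main theorems of Mordukhovich and Sagara and answer questions raised by them.
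\end{abstract}

\section{Introduction}

This paper concerns the nonstationary stochastic dynamic programming (DP) model of Mordukhovich and Sagara \cite{ms19}. Given a filtration $\{\Sigma_t\}$ and separable Banach spaces $E_t$, one minimizes $\sum_t\Ex\,\ph_t(f_t,f_{t+1},\omega)$ over adapted $L^p$ processes with $f_{t+1}\in\Phi_t(f_t,\omega)$. The main results of that paper, Theorems~4.2 and~4.3, are an upper estimate for Clarke's generalized gradient of the value function $v_t$ and a stochastic Euler inclusion in terms of generalized gradients. Both require regular costs and a viability condition, by which optimal actions remain feasible when the state is perturbed. Section~5 of \cite{ms19} asks whether regularity can be relaxed and whether the smaller limiting subdifferential can be used in infinite dimensions. The two theorems also need repair: the Euler inclusion lacks a conditional expectation, and the estimate can fail when the optimal action is not unique (Examples~\ref{ex1} and~\ref{ex2}).

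We answer both questions for the pointwise limiting subdifferential $\partial$ and normal cone $N$. These are Mordukhovich's constructions in Asplund spaces and Ioffe's in general. Write $\Ex_t=\Ex[\,\cdot\,|\Sigma_t]$, and call an adapted process $\{\pi_t\}$ a \emph{price system} along $\{f_t\}$ if
\[
(\pi_t,-\Ex_t\pi_{t+1})\in\partial\ph_t(f_t,f_{t+1})+N\big((f_t,f_{t+1});\operatorname{gph}\Phi_t\big)\quad\text{a.s. for all }t.
\]
In place of viability we assume Lipschitz continuity of the value functions on states that may depend on current information. This allows binding state-dependent constraints. The outcome then depends on a condition (S): at each date either $E_t$ is finite-dimensional, or there is no event on which $\Sigma_t$ is both atomless and countably generated over $\Sigma_{t-1}$.

Under (S), every optimal program has a price system whose conditional means are generalized gradients of the value functions at all dates (Theorem~\ref{main1}). With some compactness, every pointwise limiting subgradient of the value function starts a price system that consists of limiting subgradients along some optimal program (Theorem~\ref{main2}). If (S) fails, then some unconstrained model has an optimal program with no price system at all (Theorem~\ref{main3}). Thus (S) describes exactly when the limiting Euler inclusion is a necessary optimality condition. For an arbitrary filtration, the conclusions hold after independent randomness is added, and the convexified inclusion holds on the original space (Corollary~\ref{sun}).

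For convex models, price systems of this form are classical \cite{rw83}. Their link with subgradients of value functions is studied in \cite{mw21} and, for a finite horizon in finite dimensions, in \cite{adh26}. Among nonconvex results, \cite{dr20} obtains multipliers for finite-dimensional finite horizon problems through Clarke's calculus, \cite{rz20} treats interior solutions of smooth models, and \cite{ho25} gives a deterministic envelope theorem. The closest infinite-dimensional work besides \cite{ms19} is \cite{ms18}. It proves a closure-free Leibniz rule for the limiting subdifferential on saturated measure spaces and derives Euler inclusions for stationary Markov models; see \cite{mp21} for Leibniz rules in finite dimensions. To our knowledge, none of the three theorems above is available in the literature.

Several of our tools are borrowed. We obtain the sensitivity relations by allowing the state to jump at a cost, an idea of Clarke and Vinter \cite{cv87} in deterministic continuous time; see also \cite{fs18}. Conditional Fatou lemmas in finite dimensions, and their use for dual processes in convex models, come from \cite{bet08,bes18}. Condition (S) is a variant, allowing atoms, of saturation \cite{hk84} and nowhere equivalence \cite{hs13}. Our counterexample uses the moment argument behind the failure of Lyapunov's theorem in infinite dimensions \cite[Chapter~IX]{du77}.\vspace*{0.05in}

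Section~2 collects background material. Section~3 proves adjoint inclusions and a conditional Leibniz rule for integral functionals. Section~4 describes the DP model and contains the main results. Section~5 lists remarks and open questions.

\section{Preliminaries from Variational Analysis}

We first recall the subdifferentials used below and then fix our conventions on measurability. All Banach spaces are separable, products carry the sum norm, and $\BB$, $\BB^*$ are the closed unit balls of a space and of its dual. Convergence in dual spaces is weak$^*$ unless stated otherwise.

\subsection{Subdifferentials and Normals}

Let $\phi\colon E\to\R$ be locally Lipschitzian. We write $\phi^\circ(x;e)$ and $\partial^\circ\phi(x)$ for Clarke's directional derivative and generalized gradient \cite{cl83}. The \emph{Dini subdifferential} is
\[
\partial^-\phi(x):=\Big\{x^*\in E^*\;\Big|\;\la x^*,e\ra\le\liminf_{s\downarrow0}\frac{\phi(x+se)-\phi(x)}{s}\ \text{ for all }e\in E\Big\}.
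\]
The \emph{limiting subdifferential} $\partial\phi(x)$ consists of the limits of sequences $x_n^*\in\partial^-\phi(x_n)$ with $x_n\to x$. In separable spaces it is Ioffe's approximate subdifferential. Assertions (i)--(iii) below can be found in \cite{io89,bi96} and \cite[Chapter~4]{io17}, and (iv) in \cite[Theorem~3.59]{mo06}.

\begin{prop}[\bf basic calculus]\label{calc}
Let $\phi,\psi\colon E\to\R$ be locally Lipschitzian.

{\bf(i)} The set $\partial\phi(x)$ is nonempty and $w^*$-compact, and $\partial^\circ\phi(x)=\cco\partial\phi(x)$. For convex $\phi$ it is the subdifferential of convex analysis.

{\bf(ii)} If $x_n\to x$, $x_n^*\in\partial\phi(x_n)$, and $x_n^*\to x^*$, then $x^*\in\partial\phi(x)$.

{\bf(iii)} We have $\partial(\phi+\psi)(x)\subset\partial\phi(x)+\partial\psi(x)$, and $0\in\partial\phi(x)$ at local minimizers.

{\bf(iv)} If $E$ is Asplund, then $\partial\phi(x)$ is the Mordukhovich subdifferential.
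\end{prop}

Let $d_C$ be the distance function of $C\subset E$. As in \cite{ms19}, for $x\in C$ we put $N(x;C):=\bigcup_{\alpha\ge0}\alpha\,\partial d_C(x)$, and $N^\circ(x;C)$ is the $w^*$-closure of $\bigcup_{\alpha\ge0}\alpha\,\partial^\circ d_C(x)$.

We also use Clarke's \emph{exact penalization}. If $\phi$ is $m$-Lipschitzian and nonnegative on the part of $C$ within distance less than $r$ from a point $x_0\in C$, then $\phi(x)+m\,d_C(x)\ge0$ whenever $\|x-x_0\|<r/2$. To see this, compare $x$ with almost nearest points of $C$.

\subsection{Lipschitzian Integrands}

Let $(\Omega,\Sigma,\mu)$ be a complete probability space. All sub-$\sigma$-algebras contain the null sets, and the argument $\omega$ is usually suppressed. We equip $E^*$ with the metric $\rho(x^*,y^*):=\sum_i2^{-i}|\la x^*-y^*,e_i\ra|$, where $\{e_i\}$ is dense in $\BB$. This metric induces the weak$^*$ topology on bounded sets and makes $E^*$ a $\sigma$-compact, hence Suslin, space. A mapping $\pi\colon\Omega\to E^*$ is measurable if all $\la\pi,e\ra$ are, and \emph{integrable} if also $\Ex\|\pi\|<\infty$. Its conditional expectation is defined by $\la\Ex[\pi|\G],e\ra=\Ex[\la\pi,e\ra|\G]$.

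We freely use the projection and measurable selection theorems for multifunctions with measurable graphs and values in Suslin spaces \cite[Theorems~III.22 and~III.23]{cv77}. They give the \emph{interchange rule}: a minimizer of an integral functional over the measurable selections of a bounded multifunction with measurable graph is a.s.\ a pointwise minimizer.

Let $\{z_n\}$ be $\F$-measurable mappings into a Suslin metric space such that $\{z_n(\omega)\}$ is a.s.\ relatively compact. The set $\Ls z_n(\omega)$ of its cluster points has an $\F$-measurable selection. Every such selection $z$ is the a.s.\ limit of an $\F$-measurable \emph{random subsequence} $z_{n_k}$: let $n_k$ be the first $n>n_{k-1}$ for which $z_n$ is within $1/k$ of $z$.

A \emph{Lipschitzian $\F$-integrand} is a function $\ell\colon E\times\Omega\to\R$ that is $\F$-measurable and integrable in $\omega$, and Lipschitzian in $x$ with an integrable $\F$-measurable modulus $\kappa$. Given $\G\subset\F$ and a countable dense set $D\subset E$, put
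\[
\ell^\G(x):=\inf_{a\in D}\big\{\Ex[\ell(a)|\G]+\Ex[\kappa|\G]\,\|x-a\|\big\}.
\]
This is a Lipschitzian $\G$-integrand, and $\ell^\G(f)=\Ex[\ell(f)|\G]$ for bounded $\G$-measurable $f$. It is a.s.\ convex if $\ell$ is.

The graphs of $\partial^-\ell$ and $\partial\ell$ belong to $\F\otimes\B(E)\otimes\B(E^*)$. Indeed, the first graph is described by countably many inequalities, with $e\in D$ and rational $s$. The $\omega$-section of the second is the closure of that of the first, and the distance to this section is jointly measurable by the projection theorem.

\section{Adjoint Inclusions for Integral Functionals}

The first subsection introduces the condition on the information structure and derives two compactness lemmas. The second applies them to finite chains of integral functionals.

\subsection{Conditional Fatou Lemmas}

\begin{dfn}[\bf Lebesgue blocks]\label{block}
Let $\G\subset\F$, and let $A\in\F$ have positive measure. We say that:

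{\bf(i)} $A$ is a {\sc $\G$-atom} if $\F$ and $\G$ have the same trace on $A$.

{\bf(ii)} $A$ is a {\sc Lebesgue block} if it contains no $\G$-atom and, for some real $\F$-measurable $\xi$, the traces of $\F$ and $\G\vee\sigma(\xi)$ on $A$ agree up to null sets.

{\bf(iii)} $(\G,\F)$ satisfies {\sc condition} (S) for $E$ if $\dim E<\infty$ or there is no Lebesgue block.
\end{dfn}

\noindent
Condition (S) holds for every $E$ if $\F$ is obtained from $\G$ by adjoining a discrete random variable, in particular if $\F=\G$. It fails for infinite-dimensional $E$ if $\F$ is obtained by adjoining one independent uniform variable.

\begin{lem}[\bf conditional Fatou lemma]\label{fatou}
Let $(\G,\F)$ satisfy {\rm(S)} for $E$. Let $\pi_n\colon\Omega\to E^*$ be $\F$-measurable, with $\|\pi_n\|\le\kappa\in L^1$ and $\Ex[\pi_n|\G]\to\eta$ a.s. Then some $\F$-measurable $\pi$ satisfies $\pi\in\Ls\pi_n$ and $\Ex[\pi|\G]=\eta$ a.s.
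\end{lem}
\begin{proof}
For $\dim E<\infty$ this is \cite[Theorem~2]{bes18} with the cone $\{0\}$. Suppose that there is no Lebesgue block. We may assume that $\kappa\ge1$ is $\F$-measurable, and we put $z_n:=\pi_n/\kappa$.

Choose a maximal disjoint family $\{A_i\}$ of $\G$-atoms. It is countable, and $\Omega_0:=\Omega\setminus\bigcup_iA_i$ contains no $\G$-atom. On $A_i$ the mapping $z_n$ agrees with a $\G$-measurable $z_{n,i}\colon\Omega\to\BB^*$. Since a countable power of $\BB^*$ is compact, $(z_{n,i})_i$ converges along a $\G$-measurable random subsequence. Passing to it preserves the hypotheses and can only reduce $\Ls\pi_n$. So we may assume that $z_n$ converges a.s.\ off $\Omega_0$.

Let $\HH_0$ be generated by $\Omega_0$, $\kappa$, and all $z_n$. It is countably generated, so the space $L^1(\HH_0;C(\BB^*))$ is separable. In its dual, a subsequence of the Dirac kernels $\delta_{z_n}$ converges to an $\HH_0$-measurable probability kernel $\nu$ on $\BB^*$. Testing with the distance to $\{z_n(\omega)\mid n\ge m\}$ for each $m$ shows that $\nu_\omega$ is carried by $\Ls z_n(\omega)$. Let $b(\omega)$ be its barycenter. Testing with $\mu(B|\HH_0)\,\kappa\,\la\cdot,e\ra$ for $B\in\G$ and $e\in E$ gives $\Ex[\kappa b|\G]=\eta$. If $\mu(\Omega_0)=0$, we are done with $\pi:=\kappa b$.

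Otherwise put $\HH:=\G\vee\HH_0$. An $\HH$-atom in $\Omega_0$ would be a Lebesgue block, because $\HH_0$ is generated by one real variable. Hence there is none. By Maharam's lemma \cite[331B]{fr02}, every $\F$-measurable subset of $\Omega_0$ then has a subset with half of its conditional probability given $\HH$. Repeated halving produces an $\F$-measurable $U$ that, under $\mu(\cdot|\Omega_0)$, is uniform on $[0,1]$ and independent of $\HH$. By \cite[Lemma~3.22]{ka02} there is an $\HH_0\otimes\B([0,1])$-measurable $\Psi$ such that $\Psi(\omega,\cdot)$ has law $\nu_\omega$. Put $\pi:=\kappa\Psi(\cdot,U)$ on $\Omega_0$ and $\pi:=\kappa b=\lim\pi_n$ elsewhere. Then $\pi\in\Ls\pi_n$ a.s.\ and $\Ex[\pi|\HH]=\kappa b$, so that $\Ex[\pi|\G]=\eta$.
\end{proof}

The next lemma passes to the limit at all dates simultaneously.

\begin{lem}[\bf dynamic Fatou lemma]\label{dyn}
Let $\{\F_j\}_{j\ge0}$ be a filtration such that $(\F_{j-1},\F_j)$ satisfies {\rm(S)} for $Y_j$ whenever $j\ge1$. Let $\pi_j^n\colon\Omega\to Y_j^*$ be $\F_j$-measurable with $\|\pi^n_j\|\le\kappa_j\in L^1$. Then there are $\F_j$-measurable $\pi_j$ such that
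\[
\big(\pi_j,\Ex[\pi_{j+1}|\F_j]\big)\in\Ls\big(\pi^n_j,\Ex[\pi^n_{j+1}|\F_j]\big)\quad\text{a.s. for all }j.
\]
\end{lem}
\begin{proof}
Put $\eta^n_j:=\Ex[\pi^n_{j+1}|\F_j]$. Choose an $\F_0$-measurable random subsequence along which $(\pi_0^n,\eta_0^n)$ converges. Suppose that $(\pi_j^{n_k},\eta_j^{n_k})\to(\pi_j,\eta_j)$ with $\F_j$-measurable indices $n_k$. Then $\Ex[\pi_{j+1}^{n_k}|\F_j]=\eta_j^{n_k}\to\eta_j$. Lemma~\ref{fatou} gives an $\F_{j+1}$-measurable $\pi_{j+1}\in\Ls\pi^{n_k}_{j+1}$ with $\Ex[\pi_{j+1}|\F_j]=\eta_j$. Refine $\{n_k\}$ in an $\F_{j+1}$-measurable way, first to make $\pi_{j+1}^{n_k}$ converge to $\pi_{j+1}$ and then to make $\eta^{n_k}_{j+1}$ converge. This completes the induction.
\end{proof}

\subsection{Finite Chains and the Conditional Leibniz Rule}

\begin{prop}[\bf adjoint inclusion for finite chains]\label{chain}
Let $\F_0\subset\dots\subset\F_T$, where $(\F_{j-1},\F_j)$ satisfies {\rm(S)} for $Y_j$, and let $\ell_j$ be a Lipschitzian $\F_j$-integrand on $Y_j\times Y_{j+1}$. Suppose that, for some $r>0$, zero minimizes
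\[
\sum_{j=0}^T\Ex\,\ell_j(y_j,y_{j+1})
\]
subject to $y_0=0$, with $y_{j+1}$ being $\F_j$-measurable and $\|y_{j+1}\|\le r$. Then there are integrable $\F_j$-measurable $\pi_j$, with $\pi_{T+1}=0$, such that
\[
\big(\pi_j,-\Ex[\pi_{j+1}|\F_j]\big)\in\partial\ell_j(0,0)\quad\text{a.s. for }0\le j\le T.
\]
\end{prop}
\begin{proof}
We may assume that $\ell_j(0,0)=0$. Separable spaces have equivalent G\^ateaux smooth norms, and $\partial$ is unaffected by renorming. After reducing $r$, we may therefore assume that each $Y_j$ has such a norm. Let $\kappa_j\ge1$ be a modulus of $\ell_j$. The function $\theta_n(y):=(\|y\|^2+n^{-2})^{1/2}$ is convex, $1$-Lipschitzian, and G\^ateaux differentiable.

Let $Z$ be the set of families of $\F_j$-measurable pairs $z_j=(x_j,y_{j+1})$ with $\|x_j\|,\|y_{j+1}\|\le r$. It is complete in the metric $d(z,z'):=\sum_j\Ex\|z_j-z_j'\|$. With $y_0=0$, define
\[
J_n(z):=\sum_{j=0}^T\Ex\big[\ell_j(x_j,y_{j+1})+\kappa_j\theta_n(y_j-x_j)\big].
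\]
This functional is continuous by dominated convergence. We have $J_n(z)\ge\sum_j\Ex\,\ell_j(y_j,y_{j+1})\ge0$ and $J_n(0)=c/n$, where $c:=\sum_j\Ex\kappa_j$. Ekeland's principle gives a point $z^n$ with $d(z^n,0)\le cn^{-1/2}$ that minimizes $J_n+n^{-1/2}d(\cdot,z^n)$. Passing to a subsequence, we may assume that $z^n\to0$ a.s. Put
\[
\pi_j^n:=\kappa_j\nabla\theta_n(y_j^n-x_j^n),\qquad\pi^n_{T+1}:=0,\qquad\eta_j^n:=\Ex[\pi^n_{j+1}|\F_j].
\]
Then $\|\pi_j^n\|\le\kappa_j$.

For $j<T$, let $\Theta$ be the conditional expectation given $\F_j$ of the convex integrand $y\mapsto\kappa_{j+1}\theta_n(y-x^n_{j+1})$. For $j=T$, let $\Theta:=0$. By conditional dominated convergence, $\Theta'(y^n_{j+1};e)=\la\eta^n_j,e\ra$ a.s.\ for all $e$ in a countable dense set. Hence $\partial\Theta(y^n_{j+1})=\{\eta_j^n\}$ a.s. Vary only $z_j$ and apply the interchange rule. We find that $z_j^n(\omega)$ minimizes
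\[
\ell_j(x,y)+\kappa_j\theta_n(y^n_j-x)+\Theta(y)+n^{-1/2}\|(x,y)-z_j^n\|
\]
over $r\BB\times r\BB$. For a.e.\ $\omega$ this minimizer is interior when $n$ is large. Proposition~\ref{calc}(iii) then gives
\[
(\pi_j^n,-\eta_j^n)\in\partial\ell_j(z_j^n)+n^{-1/2}\BB^*.
\]
So all cluster points of $(\pi_j^n,-\eta^n_j)$ lie in $\partial\ell_j(0,0)$, and Lemma~\ref{dyn} finishes the proof.
\end{proof}

As a consequence we get a conditional version of the closure-free Leibniz rule of \cite{ms18}, without the Asplund property.

\begin{prop}[\bf conditional Leibniz rule]\label{leib}
Let $(\G,\F)$ satisfy {\rm(S)} for $E$, let $V$ be a Lipschitzian $\F$-integrand on $E$, and let $W:=V^\G$. Let $f$ and $h$ be $\G$-measurable, with $f$ bounded and $h\in\partial W(f)$ a.s. Then $h=\Ex[\pi|\G]$ for some $\F$-measurable $\pi$ with $\pi\in\partial V(f)$ a.s.
\end{prop}
\begin{proof}
Let $\kappa$ and $\bar\kappa$ be moduli of $V$ and $W$. Select $\G$-measurable $f_n$ and $h_n\in\partial^-W(f_n)$ with $\|f_n-f\|+\rho(h_n,h)<1/n$. Let $F_n$ be increasing finite-dimensional subspaces with dense union, and put
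\begin{align*}
g_n(e)&:=-\la h_n,e\ra+\|e\|/n+(2\bar\kappa+1)\,d_{F_n}(e),\\
\chi_n(e)&:=W(f_n+e)-W(f_n)+g_n(e).
\end{align*}
Since $W$ is Lipschitzian and the unit sphere of $F_n$ is compact, $\chi_n(\cdot,\omega)\ge0$ near zero in $F_n$. By exact penalization the same holds near zero in $E$. Thus $\max\{-\chi_n,0\}$ is a Lipschitzian $\G$-integrand that vanishes near zero for a.e.\ $\omega$.

Take $\ell_0(x,e):=g_n(e)+\max\{-\chi_n(e),0\}$ and $\ell_1(e,y):=V(f_n+e)$, where $x$ and $y$ are dummy variables. For bounded $\G$-measurable $e$, the expected sum of these functions is $\Ex[W(f_n)+\max\{\chi_n(e),0\}]$, which is minimal at $e=0$. Proposition~\ref{chain} gives an $\F$-measurable $\pi_n\in\partial V(f_n)$ with
\[
-\Ex[\pi_n|\G]\in\partial g_n(0)\subset-h_n+n^{-1}\BB^*+F_n^\perp.
\]
Since $\|\pi_n\|\le\kappa$, it follows that $\Ex[\pi_n|\G]\to h$ a.s. Now apply Lemma~\ref{fatou} and Proposition~\ref{calc}(ii).
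\end{proof}

\section{Stochastic Dynamic Programming}

We describe the model, represent its value functions by integrands, and then prove the main results. The last subsection shows that they are sharp.

\subsection{Description of the Model}

Fix $1\le p\le\infty$ with conjugate index $q$, Banach spaces $\{E_t\}_{t\ge0}$, and a filtration $\{\Sigma_t\}_{t\ge0}$. Put $\Sigma_{-1}:=\Sigma_0$. We say that \emph{{\rm(S)} holds} if $(\Sigma_{t-1},\Sigma_t)$ satisfies (S) for $E_t$ for every $t\ge1$. The data are multifunctions $\Phi_t\colon E_t\times\Omega\rightrightarrows E_{t+1}$, with graphs $C_t(\omega):=\operatorname{gph}\Phi_t(\cdot,\omega)$, and costs $\ph_t\colon E_t\times E_{t+1}\times\Omega\to\R$. The following standing requirements are implied by Assumptions~4.1 and~4.2 of \cite{ms19}.

\begin{assmp}\label{A1} For every $t$:

{\bf(i)} The graph of $C_t$ belongs to $\Sigma_t\otimes\B(E_t\times E_{t+1})$.

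{\bf(ii)} $\ph_t$ is $\Sigma_t$-measurable in $\omega$ and Lipschitzian in $(x,y)$, with an integrable $\Sigma_t$-measurable modulus $k_t$.

{\bf(iii)} $|\ph_t(\cdot,\cdot,\omega)|\le\alpha_t(\omega)$ on $C_t(\omega)$, where $\sum_t\Ex\alpha_t<\infty$.
\end{assmp}

A \emph{program} from $f\in L^p(\Sigma_t;E_t)$ is a sequence $\{f_s\}_{s\ge t}$ with $f_t=f$, $f_{s+1}\in L^p(\Sigma_s;E_{s+1})$, and $f_{s+1}\in\Phi_s(f_s)$ a.s. Its cost is $\sum_{s\ge t}\Ex\,\ph_s(f_s,f_{s+1})$. Let $v_t^+(f)$ be the infimum of these costs, and call a program \emph{optimal} if it attains the infimum. The value function $v_t$ of \cite{ms19} is the restriction of $v_t^+$ to $L^p(\Sigma_{t-1};E_t)$.

\begin{dfn}[\bf price systems]
A {\sc price system} along a program $\{f_s\}_{s\ge t}$ is a sequence of integrable $\Sigma_s$-measurable mappings $\pi_s\colon\Omega\to E_s^*$ such that, for all $s\ge t$,
\begin{equation}\label{EI}
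(\pi_s,-\Ex_s\pi_{s+1})\in\partial\ph_s(f_s,f_{s+1})+N\big((f_s,f_{s+1});C_s\big)\quad\text{a.s.}
\end{equation}
We call $\Ex_{t-1}\pi_t$ its {\sc initial price}.
\end{dfn}

Fix an optimal program $\{\bar f_t\}_{t\ge0}$. Its tails are optimal as well. Given $r_t>0$, let $O_t(\omega)$ be the open ball of radius $r_t$ about $\bar f_t(\omega)$, and let $\OO_t$ be the set of $\Sigma_t$-measurable selections of $O_t$.

\begin{assmp}\label{A2}
For every $t$ there are $r_t>0$ and $K_t\ge0$ such that $v_t^+$ is finite on $\OO_t$ and
\[
|v^+_t(f)-v^+_t(f')|\le K_t\|f-f'\|_\infty\quad\text{for all }f,f'\in\OO_t.
\]
\end{assmp}

\noindent
This holds if each $v_t^+$ is locally Lipschitzian around $\bar f_t$ in $L^p$. Here are two sufficient conditions.

The first is lower viability on $\OO_t$: for all $f,f'\in\OO_t$, some optimal program from $f$ has $f_{t+1}\in\Phi_t(f')$. Using the same actions from $f'$ shows that $K_t=\Ex k_t$ works.

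The second is that $\Phi_s(x)\subset\Phi_s(x')+\lambda_s\|x-x'\|\BB$ for all $x,x'$, with constants $\lambda_s$ such that
\[
K_t:=\sum_{s\ge t}\lambda_t\cdots\lambda_{s-1}(1+\lambda_s)\,\Ex k_s<\infty.
\]
Indeed, a program from $f$ can be followed from $f'$ by selecting $f'_{s+1}\in\Phi_s(f'_s)$ with $\|f'_{s+1}-f_{s+1}\|\le\lambda_s\|f'_s-f_s\|$. In this case the radii $r_t$ are arbitrary. If the series converges with $\|k_s\|_q$ in place of $\Ex k_s$, then $v_t^+$ is Lipschitzian in $L^p$. The second condition covers binding constraints such as $0\le y\le F_s(x,\omega)$, for which viability generally fails.

All hypotheses and conclusions are invariant under translation of the states by $\bar f_t(\omega)$. \emph{In the proofs we therefore assume that $\bar f_t=0$ for all $t$.}

\subsection{Integral Representation of the Value Functions}

Assertion (iii) below is a version of a formula of Giner \cite{gi98}.

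\begin{prop}[\bf pointwise value functions]\label{val}
Under Assumptions~{\rm\ref{A1}} and~{\rm\ref{A2}} there are functions $V_t,W_t\colon E_t\times\Omega\to\R$ with the following properties.

{\bf(i)} $V_t(\bar f_t+\cdot)$ is a Lipschitzian $\Sigma_t$-integrand whose modulus $\kappa_t$ satisfies $\Ex\kappa_t\le K_t$, and $W_t(\bar f_t+\cdot)$ is its conditional expectation given $\Sigma_{t-1}$. Moreover, $v_t^+(f)=\Ex V_t(f)$ for $f\in\OO_t$, and $|V_t|\le\Ex_t\sum_{s\ge t}\alpha_s$ on $O_t$.

{\bf(ii)} Almost surely,
\begin{equation}\label{bell}
V_t(x)\le\ph_t(x,y)+W_{t+1}(y)\quad\text{for all }(x,y)\in C_t\cap(O_t\times O_{t+1}),
\end{equation}
with equality at $(\bar f_t,\bar f_{t+1})$.

{\bf(iii)} Let $v_t$ be locally Lipschitzian around $\bar f_t$ in $L^p$. Then $\partial^\circ v_t(\bar f_t)$ contains all $\Sigma_{t-1}$-measurable selections of $\partial^\circ W_t(\bar f_t)$, and it is the $w^*$-closed convex hull of the $\Sigma_{t-1}$-measurable selections of $\partial W_t(\bar f_t)$.
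\end{prop}
\begin{proof}
(i) If $v_t^+(f)<\infty$, let $\bV(f)$ be the essential infimum of $\Ex_t\sum_{s\ge t}\ph_s(f_s,f_{s+1})$ over the programs from $f$. Programs can be pasted along sets of $\Sigma_t$. Hence this family is directed downward and $\Ex\bV(f)=v^+_t(f)$. For the same reason $\bV$ is \emph{local}: $\bV(f)=\bV(f')$ a.s.\ on $\{f=f'\}$.

For $f,f'\in\OO_t$ put $\Delta:=\max\{\bV(f)-\bV(f'),0\}$ and $R(f,f'):=\Delta/\|f-f'\|$, with $0/0:=0$. We claim that $\Ex R(f,f')\le K_t$. Given $\delta>0$, divide the segment from $f'(\omega)$ to $f(\omega)$ into $n(\omega):=\lfloor\|f-f'\|/\delta\rfloor+1$ equal pieces. By locality, on $\{\Delta>0\}$ the increment of $\bV$ over some piece is at least $\Delta/n$. Let $g'$ and $g$ be the endpoints of the first such piece, and put $g=g'=f'$ on $\{\Delta=0\}$. Then $g,g'\in\OO_t$ and $\|g-g'\|_\infty\le\delta$. Therefore
\[
\Ex[\Delta/n]\le v^+_t(g)-v_t^+(g')\le K_t\delta.
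\]
Since $n\delta\to\|f-f'\|$ as $\delta\downarrow0$, Fatou's lemma proves the claim.

By locality the family $\{R(f,f')\}$ is directed upward, so its essential supremum $\kappa_t$ satisfies $\Ex\kappa_t\le K_t$. Take a countable dense subset $D$ of $O_t$ and put
\[
V_t(x):=\inf_{a\in D}\{\bV(a)+\kappa_t\|x-a\|\}.
\]
For $f\in\OO_t$ we have $|\bV(f)-\bV(a)|\le\kappa_t\|f-a\|$ a.s.\ for all $a\in D$, whence $V_t(f)=\bV(f)$. The bound on $|V_t|$ holds on $D$ and extends by continuity. Put $W_t:=V_t^{\Sigma_{t-1}}$.

(ii) Optimality of the tails gives $V_t(0)=\Ex_t\sum_{s\ge t}\ph_s(0,0)$, because the left side is at most the right side and their expectations agree. This proves the equality. If $(f,g)$ is a $\Sigma_t$-measurable selection of $C_t\cap(O_t\times O_{t+1})$, then $v_t^+(f)\le\Ex\ph_t(f,g)+v_{t+1}(g)$. So zero minimizes $\Ex[\ph_t(f,g)+W_{t+1}(g)-V_t(f)]$ over such selections, and the interchange rule gives \eqref{bell}.

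(iii) We drop the index $t$ from $v$, $W$, and $r$. Let $K$ be a local Lipschitz constant of $v$ in $L^p$. We first show that, for bounded $\Sigma_{t-1}$-measurable $e$,
\begin{equation}\label{dir}
v^\circ(0;e)=\Ex\,W^\circ(0;e).
\end{equation}
Let $f_n\to0$ in $L^p$ and a.s., let $s_n\downarrow0$, and put $A_n:=\{\|f_n\|\ge r/2\}$. Comparing with the state $f_n+s_ne1_{\Omega\setminus A_n}$ and using locality, we get for large $n$
\[
\frac{v(f_n+s_ne)-v(f_n)}{s_n}\le K\|e1_{A_n}\|_p+\Ex\Big[1_{\Omega\setminus A_n}\frac{W(f_n+s_ne)-W(f_n)}{s_n}\Big].
\]
The first term on the right tends to zero; for $p=\infty$ the sets $A_n$ are eventually null. Fatou's lemma gives ``$\le$'' in \eqref{dir}.

Conversely, fix a small $\ve>0$. Select $\Sigma_{t-1}$-measurable $x$ and $s$ with $\|x\|<\ve$, $0<s<\ve$, and $W(x+se)-W(x)\ge s(W^\circ(0;e)-\ve)$. For $\delta>0$ put $n:=\lfloor s/\delta\rfloor+1$. Among the points $x+i\delta e$ with $0\le i<n$, let $x_\delta$ be the first at which $W(\cdot+\delta e)-W(\cdot)$ is largest. Then $\|x_\delta\|\le\ve(1+\|e\|_\infty)$ and
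\[
\frac{v(x_\delta+\delta e)-v(x_\delta)}{\delta}\ge\Ex\,\frac{W(x+n\delta e)-W(x)}{n\delta}.
\]
As $\delta\downarrow0$, the right side tends to a limit that is at least $\Ex W^\circ(0;e)-\ve$. Letting $\ve\downarrow0$ completes the proof of \eqref{dir}.

By \eqref{dir}, a selection $h$ of $\partial^\circ W(0)$ satisfies $\Ex\la h,e\ra\le v^\circ(0;e)\le K\|e\|_p$ for bounded $e$. Such $e$ are dense in $L^p$, so $\|h\|\in L^q$ and $h\in\partial^\circ v(0)$. By Proposition~\ref{calc}(i) and measurable selection, the value $v^\circ(0;e)$ is attained by a selection of $\partial W(0)$. Hence $\partial^\circ v(0)$ and the set of these selections have the same support function, which proves the last assertion.
\end{proof}

Put $m_t:=k_t+\kappa_t+\Ex_t\kappa_{t+1}$ and $L_t:=\ph_t+m_td_{C_t}$. Exact penalization turns \eqref{bell} into
\begin{equation}\label{pen}
V_t(x)\le L_t(x,y)+W_{t+1}(y).
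\end{equation}
Almost surely, this holds near every point of $C_t\cap(O_t\times O_{t+1})$, and also on the open ball of radius $\frac12\min\{r_t,r_{t+1}\}$ about $(\bar f_t,\bar f_{t+1})$. By the sum rule, $\partial L_t(z)\subset\partial\ph_t(z)+N(z;C_t)$ for $z\in C_t$.

\subsection{Necessary Optimality Conditions}

The first main theorem gives the Euler inclusion and the sensitivity relations for one and the same process. The second relation in \eqref{sens} does not follow from the first, since $\partial^\circ W_t$ can be smaller than the conditional expectation of $\partial^\circ V_t$.

\begin{thm}[\bf limiting Euler inclusion with sensitivity relations]\label{main1}
Let Assumptions~{\rm\ref{A1}} and~{\rm\ref{A2}} and condition {\rm(S)} hold. Then there is a price system along $\{\bar f_t\}$ such that, for all $t$,
\begin{equation}\label{sens}
\pi_t\in\partial^\circ V_t(\bar f_t)\quad\text{and}\quad\Ex_{t-1}\pi_t\in\partial^\circ W_t(\bar f_t)\quad\text{a.s.}
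\end{equation}
In particular $\Ex\|\pi_t\|\le K_t$, so the transversality condition $\Ex\|\pi_t\|\to0$ holds if $K_t\to0$. Whenever $v_t$ is locally Lipschitzian around $\bar f_t$ in $L^p$, we have
\[
\Ex_{t-1}\pi_t\in\partial^\circ v_t(\bar f_t).
\]
\end{thm}
\begin{proof}
Choose $\ve_n\downarrow0$ with $4\ve_n<\min\{r_0,\dots,r_{n+1}\}$, and put
\[
\sigma^n_t(e):=\sup_{\|x\|<\ve_n}V_t^\circ(x;e),\qquad\tau^n_t(e):=\sup_{\|x\|<\ve_n}W_t^\circ(x;e).
\]
These functions are sublinear. They are Lipschitzian integrands, since for fixed $e$ each is a supremum of countably many difference quotients. As $n\to\infty$ they decrease to $V_t^\circ(0;e)$ and $W_t^\circ(0;e)$. Lebourg's mean value theorem gives
\[
V_t(x)-V_t(x')\le\sigma_t^n(x-x'),\qquad W_t(x)-W_t(x')\le\tau_t^n(x-x')
\]
whenever $\|x\|,\|x'\|<\ve_n$.

Fix $n$. Let $w_0=0$, and for $0\le t\le n$ let $x_t$, $y_t$, $w_{t+1}$ be $\Sigma_t$-measurable with norms at most $\ve_n/2$. The preceding inequalities and \eqref{pen} yield
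\[
\sigma^n_t(w_t-x_t)+L_t(x_t,y_t)+\tau^n_{t+1}(y_t-w_{t+1})\ge V_t(w_t)-W_{t+1}(w_{t+1}),
\]
with equality when all variables vanish. Since $\Ex W_{t+1}(w_{t+1})=\Ex V_{t+1}(w_{t+1})$, the expectations of the right sides telescope. Thus zero minimizes
\[
\sum_{t=0}^n\Ex\big[\sigma^n_t(w_t-x_t)+L_t(x_t,y_t)+\tau^n_{t+1}(y_t-w_{t+1})\big]+\Ex W_{n+1}(w_{n+1}).
\]

This is a chain as in Proposition~\ref{chain}. Period $t$ contributes three links with $\sigma$-algebra $\Sigma_t$, and the terminal link has $\sigma$-algebra $\Sigma_n$ and a dummy second variable. The $\sigma$-algebra changes only at the variables $w_t\in E_t$, where (S) is assumed.

For sublinear $\sigma$, the subdifferential of $(w,x)\mapsto\sigma(w-x)$ at zero is $\{(a,-a)\mid a\in\partial\sigma(0)\}$. Hence the first two links of period $t$ have a common multiplier $\pi_t^n$. For $t<n$ the third link has the multiplier $\Ex_t\pi^n_{t+1}$, and
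\[
\pi^n_t\in\partial\sigma_t^n(0),\qquad(\pi_t^n,-\Ex_t\pi^n_{t+1})\in\partial L_t(0,0),\qquad\Ex_t\pi^n_{t+1}\in\partial\tau^n_{t+1}(0).
\]
Put $\pi_t^n:=0$ for $t>n$. Then $\|\pi^n_t\|\le\kappa_t$ for all $n$ and $t$, and Lemma~\ref{dyn} provides a process $\{\pi_t\}$ with
\begin{equation}\label{LE}
(\pi_t,-\Ex_t\pi_{t+1})\in\partial L_t(0,0)\quad\text{a.s.}
\end{equation}
This implies \eqref{EI}. The monotone convergence of $\sigma^n_t$ and $\tau_t^n$ gives \eqref{sens}; for $t=0$ note that $W_0=V_0$. The remaining assertions follow from Proposition~\ref{val}(i) and~(iii).
\end{proof}

Under the viability condition used in the proof of \cite[Theorem~4.3]{ms19}, Assumption~\ref{A2} is not needed for the one-period inclusion. The following is the corrected form of that theorem, with limiting constructions and with no regularity of the cost or of the constraint set.

\begin{cor}[\bf Euler inclusion under viability]\label{viab}
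Let Assumption~{\rm\ref{A1}} hold, and let $(\Sigma_t,\Sigma_{t+1})$ satisfy {\rm(S)} for $E_{t+1}$. Suppose that $\bar f_{t+2}\in\Phi_{t+1}(g)$ a.s.\ for all $g$ near $\bar f_{t+1}$ in $L^p(\Sigma_t;E_{t+1})$. Then some $\Sigma_{t+1}$-measurable selection $\pi$ of $\partial_x\ph_{t+1}(\bar f_{t+1},\bar f_{t+2})$ satisfies
\[
0\in\partial_y\ph_t(\bar f_t,\bar f_{t+1})+\Ex_t\pi+N\big(\bar f_{t+1};\Phi_t(\bar f_t)\big)\quad\text{a.s.}
\]
\end{cor}
\begin{proof}
Put $\psi:=\ph_{t+1}(\cdot,0)$. Replacing only the entry $\bar f_{t+1}$ by a uniformly small $\Sigma_t$-measurable selection $g$ of $\Phi_t(0)$ gives a program. Hence zero minimizes $\Ex[\ph_t(0,g)+\psi^{\Sigma_t}(g)]$ over such $g$. Put
\[
\ell(y):=\ph_t(0,y)+(k_t+\Ex_tk_{t+1})\,d_{\Phi_t(0)}(y).
\]
By the interchange rule and exact penalization, zero a.s.\ minimizes $\ell+\psi^{\Sigma_t}$ on a ball of fixed radius. Apply Proposition~\ref{chain} to the two links $\ell$ and $\psi$, and then use the sum rule.
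\end{proof}

\subsection{Subgradients of the Value Function}

To account for all subgradients of $v_t$, one must allow other optimal programs. Define the pointwise policy multifunction for $x\in O_s$ by
\[
M_s(x):=\{y\in\Phi_s(x)\cap O_{s+1}\mid V_s(x)=\ph_s(x,y)+W_{s+1}(y)\}.
\]

\begin{assmp}\label{A3}
There are multifunctions $S_s$ with graphs in $\Sigma_{s-1}\otimes\B(E_s)$ and with $\bar f_s\in S_s\subset\bar f_s+\frac12r_s\BB$ such that the following holds a.s. Whenever $x_n\to x\in S_s$, there are points $y_n\in M_s(x_n)$, along a subsequence, that converge to a point of $M_s(x)\cap S_{s+1}$.
\end{assmp}

\noindent
With $S_s=\{\bar f_s\}$ this is inner semicontinuity of $M_s$ along the given program. It also holds, with $S_s=\bar f_s+\frac12r_s\BB$, if each $\Phi_s(\cdot,\omega)$ is upper semicontinuous with nonempty compact values in $S_{s+1}$. In that case the Bellman equation and \eqref{bell} show that $M_s(x)\ne\emptyset$ a.s.\ for $x$ in a countable dense subset of $O_s$. Compactness extends this to all $x\in O_s$ and supplies the subsequences.

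An \emph{optimal continuation} at date $t$ is an optimal program $\{f_s\}_{s\ge t}$ from $\bar f_t$ with $f_s\in S_s$ a.s. Let $P_t$ be the set of $q$-integrable initial prices of price systems along optimal continuations.

\begin{thm}[\bf propagation of subgradients and envelope formula]\label{main2}
Let Assumptions~{\rm\ref{A1}--\ref{A3}} and condition {\rm(S)} hold, and fix $t$.

{\bf(i)} Every $\Sigma_{t-1}$-measurable selection $h$ of $\partial W_t(\bar f_t)$ is the initial price of a price system along some optimal continuation $\{f_s\}$ such that
\[
\pi_s\in\partial V_s(f_s)\quad\text{and}\quad\Ex_{s-1}\pi_s\in\partial W_s(f_s)\quad\text{a.s. for all }s\ge t.
\]

{\bf(ii)} If $v_t$ is locally Lipschitzian around $\bar f_t$ in $L^p$, then
\begin{equation}\label{env}
\partial^\circ v_t(\bar f_t)\subset\cco P_t.
\end{equation}
If in addition each optimal continuation determines its initial price uniquely, then \eqref{env} is an equality. In that case $v_t$ is strictly Hadamard differentiable at $\bar f_t$ if and only if $P_t$ is a singleton.
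\end{thm}
\begin{proof}
(i) Start with $(f_t,h_t):=(\bar f_t,h)$. Suppose that $\Sigma_{s-1}$-measurable $f_s\in S_s$ and $h_s\in\partial W_s(f_s)$ have been constructed. Proposition~\ref{leib} gives a $\Sigma_s$-measurable $\pi_s\in\partial V_s(f_s)$ with $\Ex_{s-1}\pi_s=h_s$.

Fix $\omega$ outside a null set. Choose $x_n\to f_s$ and $x_n^*\in\partial^-V_s(x_n)$ with $x_n^*\to\pi_s$. By Assumption~\ref{A3}, along a subsequence there are $y_n\in M_s(x_n)$ with $y_n\to y\in M_s(f_s)\cap S_{s+1}$. Inequality \eqref{pen} holds near $(x_n,y_n)$ and is an equality at that point. Therefore $(x_n^*,0)\in\partial^-(L_s+W_{s+1})(x_n,y_n)$. Passing to the limit and using the sum rule, we find $\eta$ such that
\[
y\in M_s(f_s)\cap S_{s+1},\qquad\eta\in\partial W_{s+1}(y),\qquad(\pi_s,-\eta)\in\partial L_s(f_s,y).
\]
The set of triples $(\omega,y,\eta)$ with these properties belongs to $\Sigma_s\otimes\B(E_{s+1})\otimes\B(E_{s+1}^*)$. A measurable selection of it defines $(f_{s+1},h_{s+1})$ and completes the induction.

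Since $h_{s+1}=\Ex_s\pi_{s+1}$, we have obtained a program and a price system with the stated inclusions. From $f_{s+1}\in M_s(f_s)$ we get
\[
v_t(\bar f_t)=\Ex V_t(\bar f_t)=\sum_{s=t}^{T-1}\Ex\,\ph_s(f_s,f_{s+1})+\Ex V_T(f_T).
\]
The last term tends to zero by Proposition~\ref{val}(i), so the program is optimal.

(ii) Inclusion \eqref{env} follows from (i) and Proposition~\ref{val}(iii). For the converse, prefix an optimal continuation with $\bar f_0,\dots,\bar f_{t-1}$. The result is an optimal program that satisfies Assumption~\ref{A2} with radii $r_s/2$. By Theorem~\ref{main1}, the continuation has an initial price in $\partial^\circ v_t(\bar f_t)$. Under the uniqueness assumption this gives $P_t\subset\partial^\circ v_t(\bar f_t)$, and hence equality in \eqref{env}. The last assertion follows from \cite[Proposition~2.2.4]{cl83}.
\end{proof}

For example, let $\ph_t$ be strictly differentiable and let $\Phi_t$ be independent of $x$. Then \eqref{EI} forces $\pi_t=\nabla_x\ph_t(\bar f_t,f_{t+1})$, and (ii) becomes
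\[
\partial^\circ v_t(\bar f_t)=\cco\big\{\Ex_{t-1}\nabla_x\ph_t(\bar f_t,f_{t+1})\;\big|\;\{f_s\}\text{ is an optimal continuation}\big\}.
\]
This is the formula that replaces the smoothness assertion of \cite[Theorem~4.2]{ms19}.

\subsection{Arbitrary Filtrations and Sharpness}

Let $\widetilde\Omega:=\Omega\times\prod_{t\ge1}\{0,1\}^{\R}$, where the new coordinates are independent fair coins. Let $\widetilde\Sigma_t$ be generated by $\Sigma_t$ and the coins of periods up to $t$. The data of the model do not depend on the coins.

\begin{cor}[\bf arbitrary filtrations]\label{sun}
Drop condition {\rm(S)} from Theorem~{\rm\ref{main1}}, Corollary~{\rm\ref{viab}}, and Theorem~{\rm\ref{main2}(i)}. Their conclusions then hold with prices and continuations adapted to $\{\widetilde\Sigma_t\}$, and the continuations have cost $v_t(\bar f_t)$. On the original space, Theorem~{\rm\ref{main1}} and Corollary~{\rm\ref{viab}} hold with $\partial^\circ$ and $N^\circ$ in place of $\partial$ and $N$.
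\end{cor}
\begin{proof}
Up to null sets, an event $A\in\widetilde\Sigma_t$ and a real $\widetilde\Sigma_t$-measurable $\xi$ depend on only countably many coins. Any other coin of period $t$ is independent of $\widetilde\Sigma_{t-1}\vee\sigma(\xi,A)$. Hence $A$ is not a Lebesgue block, and $\{\widetilde\Sigma_t\}$ satisfies (S).

Adding independent coins changes neither the conditional expectations of our integrands nor the pointwise inequalities between them. The constructions in the three proofs use only these properties, so they apply on $\widetilde\Omega$.

Finally, integrate out the coins. This operation commutes with conditional expectation along the filtration. It also preserves membership in $w^*$-compact convex sets that do not depend on the coins. Thus \eqref{sens} is preserved, and \eqref{LE} becomes an inclusion in
\[
\partial^\circ L_t(0,0)\subset\partial^\circ\ph_t(0,0)+N^\circ((0,0);C_t).
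\]
The same argument applies to $\partial\ell(0)$ and $\partial\psi(0)$ in Corollary~\ref{viab}.
\end{proof}

Without the coins, convexification cannot be avoided when (S) fails.

\begin{thm}[\bf necessity of condition (S)]\label{main3}
Suppose that {\rm(S)} fails for the given filtration and spaces. Then there is a model with $\Phi_s\equiv E_{s+1}$ and bounded, uniformly Lipschitzian costs that satisfies Assumptions~{\rm\ref{A1}} and~{\rm\ref{A2}} and has an optimal program with no price system.
\end{thm}
\begin{proof}
Let $E:=E_t$ be infinite-dimensional, and let $A$ be a Lebesgue block for $(\G,\F):=(\Sigma_{t-1},\Sigma_t)$, with $\xi$ as in Definition~\ref{block}.

\emph{Step 1: a uniform generator.} Under $\mu(\cdot|A)$, the conditional distribution function $F$ of $\xi$ given $\G$ is a.s.\ continuous. Otherwise some $\G$-measurable $\zeta$ would make $A\cap\{\xi=\zeta\}$ a set of positive measure, and this set would be a $\G$-atom. Hence $U:=F(\xi)$ is uniform on $[0,1]$ and independent of $\G$ under $\mu(\cdot|A)$. The conditional quantile function recovers $\xi$ from $U$, so $\G$ and $U$ generate the trace of $\F$ on $A$.

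\emph{Step 2: functions with prescribed subgradients.} Let $c\colon\R\to E^*$ be bounded by $4$ and $4$-Lipschitzian in norm. Put $\theta(r):=\sqrt{1-\log r}$ and
\[
\psi_c(x):=(1-\|x\|)\,\la c(\theta(\|x\|)),x\ra\quad\text{if }0<\|x\|<1,
\]
and put $\psi_c(x):=0$ otherwise. Note that $r|\theta'(r)|=1/(2\theta(r))$. At a point $x$ with $r:=\|x\|\in(0,1)$, the function $\psi_c-\la c(\theta(r)),\cdot\ra$ therefore has local Lipschitz modulus at most $8r+2/\theta(r)$. So $\psi_c$ is bounded and $14$-Lipschitzian. Moreover, every element of $\partial^-\psi_c(x)$ is within $8r+2/\theta(r)$ of $c(\theta(r))$, and this bound tends to zero with $r$. If $x^*\in\partial^-\psi_c(0)$, then testing with the directions $\pm e$ shows that $c(s)\to x^*$ as $s\to\infty$. In all cases,
\begin{equation}\label{clu}
\partial\psi_c(0)\subset\{w^*\text{-cluster points of }c(s)\text{ as }s\to\infty\}.
\end{equation}

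\emph{Step 3: the model.} Take a biorthogonal sequence $(e_i,e_i^*)_{i\ge0}$ in $E\times E^*$ with $\|e_i^*\|=1$. For $u\in[0,1]$ put
\[
a(u):=\sum_{i\ge0}2^{-i}u^ie^*_{2i},\qquad b(u):=\sum_{i\ge0}2^{-i}u^ie^*_{2i+1},
\]
\[
c_u(s):=\cos(su)\,a(u)+\sin(su)\,b(u),\qquad\bar c(s):=\int_0^1c_u(s)\,du.
\]
These curves satisfy the requirements of Step~2, and $\bar c(s)\to0$ by the Riemann--Lebesgue lemma. Define
\[
\ph_{t-1}(x,y):=-\mu(A|\G)\,\psi_{\bar c}(y),\qquad\ph_t(x,y):=1_A\,\psi_{c_U}(x),
\]
and let all other costs vanish. Since $\psi_c$ is linear in $c$, Step~1 gives $\Ex[1_A\psi_{c_U}(f)]=\Ex[1_A\psi_{\bar c}(f)]$ for $\G$-measurable $f$. Thus every program starting at date $0$ has cost zero, and the zero program is optimal. We have $v_t^+(f)=\Ex[1_A\psi_{c_U}(f)]$ and $v^+_s=0$ for $s\ne t$, so both assumptions hold.

\emph{Step 4: there is no price system.} Suppose that $\{\pi_s\}$ is a price system along the zero program. All normal cones are trivial. By \eqref{clu}, the inclusion at date $t-1$ gives $\Ex[\pi_t|\G]=0$. The inclusion at date $t$ gives
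\[
\pi_t=1_A\big(\alpha\,a(U)+\beta\,b(U)\big)\quad\text{with }\alpha^2+\beta^2=1\text{ on }A.
\]
Here $\alpha=\la\pi_t,e_0\ra$ and $\beta=\la\pi_t,e_1\ra$ are $\F$-measurable. Evaluating $\Ex[\pi_t|\G]=0$ at $e_{2i}$ yields $\Ex[1_A\alpha\,U^i1_B]=0$ for all $i\ge0$ and $B\in\G$. By the Weierstrass theorem, a monotone class argument, and Step~1, we get $\alpha=0$ a.s.\ on $A$. The vectors $e_{2i+1}$ give $\beta=0$ in the same way. This contradicts $\alpha^2+\beta^2=1$.
\end{proof}

We finish with three scalar examples. In each of them $\Sigma_0$ is trivial, unspecified costs vanish, and unspecified constraints are absent.

\begin{exmp}[\bf the conditional expectation is needed]\label{ex1}
Let $\xi$ be a fair random sign revealed at date $1$, and let $\ph_1(x,y):=\xi\sin x$. The zero program is optimal. The inclusion in \cite[Theorem~4.3]{ms19} at $t=0$ reads $0=\xi$, which is false. Corollary~\ref{viab} gives $0=\Ex\xi$.
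\end{exmp}

\begin{exmp}[\bf the convex hull in \eqref{sens} is needed]\label{ex2}
In the deterministic case take $\ph_0(x,y):=|\sin y|$ and $\ph_1(x,y):=\sin x\sin y$. Then $v_1(x)=-|\sin x|$, and the zero program is optimal. Along it, \eqref{EI} forces $\pi_1=0\notin\partial v_1(0)=\{-1,1\}$. So $\partial^\circ$ cannot be replaced by $\partial$ in \eqref{sens}. Furthermore, $\partial^\circ v_1(0)=[-1,1]$ is not contained in $\partial^\circ_x\ph_1(0,0)=\{0\}$, contrary to \cite[Theorem~4.2]{ms19}. The subgradients $\pm1$ are the initial prices of the continuations with $\sin f_2=\pm1$.
\end{exmp}

\begin{exmp}[\bf $v_t$ cannot replace $v_t^+$ in Assumption~\ref{A2}]\label{ex3}
Let $\xi$ be uniform on $[-1,1]$ and revealed at date $1$. Take $\ph_0(x,y)=\ph_1(x,y):=y$ and $\Phi_0\equiv[-1,1]$. Let $\Phi_1(x):=\{0\}$ for $x<\xi$ and $\Phi_1(x):=\{0,-2\}$ for $x\ge\xi$. All $v_t$ are Lipschitzian, and $v_1(x)=-x-1$ on $[-1,1]$, so $f_1=0$ is an optimal choice. Inclusion \eqref{EI} at date $0$ requires $\Ex\pi_1=-1$. However, $\Phi_1$ is a.s.\ constant near $0$, which forces $\pi_1=0$.
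\end{exmp}

\section{Concluding Remarks}

We close with two comments and the questions they leave open.\vspace*{0.05in}

$\bullet$ The limiting subdifferential is applied above only to functions on the state spaces. This is why the lack of sum rules in $L^1$ and $L^\infty$, noted in \cite{ms19}, causes no difficulty. Separability, on the other hand, is used throughout, and we do not know what should replace (S) for nonseparable state spaces.\vspace*{0.05in}

$\bullet$ The proof of \eqref{EI} and \eqref{sens} uses the value functions only through Proposition~\ref{val}(ii). It therefore applies to any Lipschitzian integrands $V_t$ that satisfy \eqref{bell}, with equality along the program. For convex data the existence of such integrands is also necessary, since a price system provides affine ones. It would be of interest to find a degenerate form of \eqref{EI} that remains valid when no such integrands exist, as in Example~\ref{ex3}.

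\end{document}
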